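\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Distortion Thresholds for Sketching Min-Sum $k$-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-sum cost of a $k$-partition of an $n$-point metric is the sum of all distances inside its parts. Dallal and Krauthgamer recently showed how to compress Euclidean and doubling metrics while preserving this cost, up to $1\pm\eps$, for all $k$-partitions at once. We ask how far an \emph{arbitrary} metric can be compressed if the costs may be distorted by a factor $D$, and find sharp thresholds at $D=3$ and $D=5$.

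For $n\ge k^2$ and bounded aspect ratio, and up to factors $k^{o(1)}$, the optimal number of bits per point is $k$ for $1<D<3$ and $\sqrt k$ for $3<D<4$. It lies between $k^{1/3}$ and $\sqrt k$ for $4\le D<5$, and it is $O(\log k)$ for $D>5$. The threshold $5$ also governs coresets with modified distances. Every metric maps to one with $O_\eps(k\log n)$ points with distortion $5+\eps$, whereas any fixed distortion below $5$ may require $2^{k^{1/3-o(1)}}$ points. We also determine the optimal distortion for Euclidean and tree hosts, which is $\Theta(\log k)$ and $\Theta(k)$, respectively.

The upper bounds sample points according to the square root of their distance from $k$ centers. The lower bounds use dense hypergraphs of arbitrary uniformity without short cycles, which we construct from Behrend sets in real number fields.
\end{abstract}

\section{Introduction}

Min-sum clustering judges a cluster by its pairwise distances, with no reference to a center. Formally, let $(X,d)$ be an $n$-point metric space. A \emph{$k$-partition} $\calP$ is a partition of $X$ into at most $k$ parts, and
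\[
 \cost(\calP)=\sum_{A\in\calP}\cost(A),\qquad \cost(A)=\sum_{x,y\in A}d(x,y),
\]
where pairs are ordered. We write $\OPT$ for the minimum cost. Throughout, $n>k\ge2$, and all nonzero distances lie in $[1,\Delta]$ for some $\Delta\ge5$.

Dallal and Krauthgamer~\cite{DK26} studied compact representations of $X$ that preserve the cost of every $k$-partition. Their coreset has accuracy $1\pm\eps$ and $\eps^{-O(\mathrm{ddim})}k\log n$ points, where $\mathrm{ddim}$ is the doubling dimension. For a general metric this can exceed $n$. They contrast it with the coreset of Czumaj and Sohler~\cite{CS10}, which has $\mathrm{poly}(k\log n)$ points in every metric, but loses a constant factor and need not preserve all partitions. The comparison suggests the following question.
\begin{quote}
\emph{In an arbitrary metric, how much accuracy must be given up before the costs of all $k$-partitions have a short description?}
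\end{quote}
We study it in two models.

\paragraph{Sketches.}
The first model counts bits and places no restriction on the representation.

\begin{definition}[For-All Sketch]
A \emph{sketch of size $s$ and distortion $D$} consists of an encoder and a decoder that share a random string. The encoder maps a metric on $X=[n]$ to $s$ bits. From these bits and a $k$-partition $\calP$, the decoder computes a number $\mathrm{est}(\calP)$. For every metric, with probability at least $2/3$,
\[
 \forall\,\text{$k$-partition }\calP,\qquad \cost(\calP)\le \mathrm{est}(\calP)\le D\cdot\cost(\calP).
\]
\end{definition}

\paragraph{Embeddings.}
The second model asks for a map $f$ from $X$ to a simpler metric space $(Y,d_Y)$. Write $\cost(f(\calP))=\sum_{A\in\calP}\sum_{x,y\in A}d_Y(f(x),f(y))$. We say that $f$ has \emph{$k$-partition distortion} at most $D$ if, after scaling $d_Y$, every $k$-partition satisfies $\cost(\calP)\le\cost(f(\calP))\le D\cdot\cost(\calP)$. The dimension reductions and the movement-based coresets of~\cite{DK26} are maps of this kind.

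\subsection{Our Results}

We begin with three sketches. Let $b=\log(k/\eps)+\log\log\Delta$, and note that $b$ does not depend on $n$.

\begin{theorem}[Sketches for General Metrics]\label{thm:upper}
For every $0<\eps\le1$ there are sketches with
\begin{enumerate}
\item distortion $1+\eps$ and size $O(\eps^{-2}\,nk\,b)$;
\item distortion $3+\eps$ and size $O(\eps^{-7/2}\,n\sqrt{k}\,b^{3/2})$;
\item distortion $5+\eps$ and size $O((n+\eps^{-2}k^2)\,b)$.
\end{enumerate}
\end{theorem}

The constants $3$ and $5$ cannot be improved.

\begin{theorem}[Lower Bounds for Sketches]\label{thm:lower}
Fix $g\in\{3,4,5\}$ and $1\le D<g$. For all sufficiently large $k$ and all $n>k$, every sketch of distortion $D$ has size at least
\[
 n\cdot k^{1/(g-2)}\cdot e^{-O(\sqrt{\log k})},
\]
even if all distances lie in $\{1,\dots,g\}$. The implied constant depends only on $D$.
\end{theorem}

For $n\ge k^2$ and constant $\Delta$, the two theorems give the following picture.
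\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccc}
distortion & $1<D<3$ & $3<D<4$ & $4\le D<5$ & $D>5$\\ \hline
bits per point & $k^{1\pm o(1)}$ & $k^{1/2\pm o(1)}$ & between $k^{1/3-o(1)}$ and $k^{1/2+o(1)}$ & $O(\log k)$
\end{tabular}
\end{center}

If size is measured in points, as for coresets, then the jump at $5$ is from near-linear in $k$ to exponential in a power of $k$.

\begin{theorem}[Threshold for Small Images]\label{thm:image}
For every $0<\eps\le1$, every $n$-point metric has a map of $k$-partition distortion at most $5+\eps$ into a metric space with $O(\eps^{-2}k\log(n/\eps))$ points. In contrast, for every fixed $D<5$ and all large $k$, there is a metric with $n=2^{k^{1/3-o(1)}}$ points on which every map of $k$-partition distortion at most $D$ takes more than $n^{1/3}$ values.
\end{theorem}

The same tools give the optimal distortion for two classical hosts.

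\begin{theorem}[Euclidean and Tree Embeddings]\label{thm:hosts}
Every finite metric maps into Euclidean space of dimension $O(\log k)$ with $k$-partition distortion $O(\log k)$, and into a tree metric with $k$-partition distortion $O(k)$. Both distortion bounds are tight in the worst case, the first even when the dimension is unrestricted.
\end{theorem}

\subsection{Related Work}

Algorithms for metric min-sum $k$-clustering include an $O(\log n)$-approximation~\cite{BFSS19}, bicriteria constant-factor approximations~\cite{BCR01,BOR21}, and a recent parameterized approximation scheme~\cite{KLRSZ26}. These compute one good partition, whereas a sketch must account for all of them.

A distance oracle is a sketch in our sense. The oracles of Thorup and Zwick~\cite{TZ05} have stretch $2j-1$ and about $n^{1/j}$ words per point, so for constant distortion their size per point is polynomial in $n$. Our second sketch uses their landmarks and bunches. Our lower bound adapts the encoding argument based on graphs of large girth~\cite{Mat96,TZ05}. For $k=2$, all partition costs of an arbitrary weighted graph can be preserved by a sparse subgraph~\cite{FK17}, but this fails for $k\ge3$~\cite{BZ20}.

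Embeddings and spanners with \emph{slack} may distort a small fraction of the pairs~\cite{KSW09,ABC05,CDG06}, and \emph{terminal} embeddings preserve the distances to a few designated points~\cite{EFN17}. We borrow from these works the device of routing each point through its nearest sample, together with the triangle inequality that yields the constant $5$. Slack alone is not enough here, since a single distorted pair can dominate the cost of a partition. Charging a pair to the center distance of just one of its endpoints is an idea from~\cite{DK26}.

Our hypergraphs build on Behrend's construction~\cite{Beh46} and on Ruzsa's combination of it with a parabola~\cite{Ruz93}. The case $g=3$ of Lemma~\ref{lem:girth} below is classical~\cite{RS78,EFR86}. For $g=4$, Lazebnik and Verstra\"ete~\cite{LV03} settled uniformity $3$. Haymaker, Tait and Timmons~\cite{HTT24} handled uniformities $4$, $5$ and $6$, and explained an obstacle to going further. We need arbitrarily large uniformity, for which we know of no published proof, so we give one.

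\subsection{Technical Overview}

We first reduce the for-all guarantee to a statement about a single probability measure. Let $C$ be an approximate $k$-median solution for the metric $\sqrt d$, and give each point $x$ probability $\mu(x)$ proportional to $\sqrt{d(x,C)}$. Then
\[
 \min\{d(x,C),d(y,C)\}\le O(k\,\OPT)\cdot\mu(x)\mu(y).
\]
The left-hand side is the error made by replacing one endpoint of a pair with its center. We can therefore afford this error on any set of pairs of measure $\eps/k$, whatever the partition. The reduction handles all cluster sizes and distance scales together, and it needs no approximate min-sum solution. Routing every point through the nearest of $O(k/\eps)$ centers and samples now gives distortion $5+\eps$.

For distortion $3+\eps$, every point stores its distances to about $\sqrt k$ landmarks and to the samples that are closer than its nearest landmark. A pair with a nearby landmark has stretch about $3$. For another pair $x,y$, we look for a path $x,z,z',y$ through two samples, in which each step has length at most about $d(x,y)$. Such a path may not exist. However, a dense set of pairs contains many $4$-cycles, so the pairs with few such paths are sparse inside every large cluster.

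For the lower bound, a sketch must tell apart a cluster in which most distances are $1$ from the same set of points with most distances $g$. To push the ratio towards $g$, the cluster has to be spread over many locations. This is why we need hypergraphs of large uniformity where distance oracles need only graphs. We define the hyperedges using the moment curve over $\F_p$. A short cycle then forces three parameters to have one of finitely many algebraic ratios. We choose $p$ so that only real ratios occur modulo $p$, and exclude each of these by a sphere construction.

\subsection{Conclusions}

Without any assumption on the dimension, the costs of all $k$-partitions can be described with $O(\log k)$ bits per point above distortion $5$, and not below it. We do not determine the exponent of $k$ for $4\le D<5$, nor the behavior at exactly $D=3$ and $D=5$. The first gap is tied to extremal combinatorics. By Lemma~\ref{lem:reduction}, a sketch with $k^{1/2-c}$ bits per point and $D<5$ would give a bound of $O(V^{3/2-c})$ edges for $V$-vertex hypergraphs of girth $6$ and large uniformity that decompose into perfect matchings. The best bound we know is $o(V^{3/2})$~\cite{CFSZ21}.

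\section{Preliminaries}

We write $a_+=\max\{a,0\}$, and $w(A)=\sum_{x\in A}w(x)$ for a function $w$ on $X$. In the upper bounds it suffices to prove distortion $1+O(\eps)$, $3+O(\eps)$ or $5+O(\eps)$ for small $\eps$, and then rescale $\eps$. A \emph{rounded} distance is one rounded up to a power of $1+\eps$, with $0$ left unchanged. It takes $O(b)$ bits to store.

\subsection{Square-Root Weights}

\begin{lemma}[Square-Root Weights]\label{lem:weights}
For an absolute constant $\beta\ge1$, one can find in polynomial time a set $C\subseteq X$ of at most $k$ points such that the weights $w(x)=\sqrt{d(x,C)}$ and their sum $W=w(X)$ satisfy $W^2\le\beta k\,\OPT$.
\end{lemma}

\begin{proof}
By averaging, each part $A$ of an optimal partition contains a point $c_A$ with $|A|\sum_{x\in A}d(x,c_A)\le\cost(A)$. Two applications of Cauchy--Schwarz give
\[
 \sum_A\sum_{x\in A}\sqrt{d(x,c_A)}\le\sum_A\sqrt{\cost(A)}\le\sqrt{k\,\OPT}.
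\]
Since $\sqrt d$ is a metric, we can take for $C$ a constant-factor approximate $k$-median solution for $\sqrt d$, computed as in~\cite{JV01}.
\end{proof}

We fix $C$, $w$ and $W$ from now on. Since $n>k$, we have $W>0$, and $\mu=w/W$ is a probability measure on $X$. For all $x,y\in X$,
\begin{equation}\label{eq:min}
 \min\{d(x,C),d(y,C)\}\le w(x)w(y)=W^2\mu(x)\mu(y).
\end{equation}

\subsection{A Skeleton with Bounded Movement}

If $Z$ consists of $t$ independent samples from a probability measure $\nu$ on $X$, then
\begin{equation}\label{eq:rank}
 \forall x\in X,\qquad \E\,\nu\{y: d(x,y)<d(x,Z)\}\le\frac1{t+1}.
\end{equation}
Indeed, the left-hand side is the probability that the last of $t+1$ independent samples is strictly closest to $x$. For a set $N\subseteq X$, define
\[
 \Phi(N)=\sum_{x,y\in X}\bigl(d(x,N)-d(x,y)\bigr)_+ .
\]

\begin{lemma}[Excess Movement]\label{lem:phi}
If $Z$ consists of $t$ independent samples from $\mu$, then $\E\,\Phi(C\cup Z)\le W^2/t$.
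\end{lemma}

\begin{proof}
Let $N=C\cup Z$. The term of $(x,y)$ is at most $d(x,N)$, and by the triangle inequality it is also at most $d(y,N)$. By~\eqref{eq:min} it is at most $W^2\mu(x)\mu(y)$. It vanishes unless $d(x,y)<d(x,Z)$. Now sum over $y$, apply~\eqref{eq:rank}, and sum over $x$.
\end{proof}

\begin{lemma}[Skeleton]\label{lem:skeleton}
For every $0<\eps\le1$ there is a set $N$ of $O(k/\eps)$ points, with $C\subseteq N\subseteq X$, such that
\[
 \forall\,\text{$k$-partition }\calP,\qquad \sum_{A\in\calP}|A|\sum_{x\in A}d(x,N)\le(1+\eps)\cost(\calP).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:phi} with $t=\lceil\beta k/\eps\rceil$ gives a set $N$ with $\Phi(N)\le\eps\,\OPT$. Sum the inequality $d(x,N)\le d(x,y)+(d(x,N)-d(x,y))_+$ over all $x,y$ in a common part, including $x=y$. The result is at most $\cost(\calP)+\Phi(N)$.
\end{proof}

In the terminology of~\cite[Section~5]{DK26}, $N$ is a $(1+\eps)$-bounded-movement coreset. Given a skeleton $N$, we let $\pi(x)$ be a point of $N$ nearest to $x$, and we set $h(x)=d(x,N)\le w(x)^2$.

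\section{Sketches for Min-Sum $k$-Clustering}

This section proves the three items of Theorem~\ref{thm:upper}, starting with the last.

\subsection{Upper Bound for Distortion $5+\eps$}

Let $N$ be the skeleton of Lemma~\ref{lem:skeleton}. For $x\ne y$ define
\[
 d_N(x,y)=h(x)+d(\pi(x),\pi(y))+h(y),
\]
and let $d_N(x,x)=0$. The triangle inequality gives $d(x,y)\le d_N(x,y)\le d(x,y)+2h(x)+2h(y)$. Writing $\cost_N$ for the cost under $d_N$, we obtain
\begin{equation}\label{eq:five}
 \cost(\calP)\le\cost_N(\calP)\le(5+4\eps)\cost(\calP).
\end{equation}
The sketch stores the rounded distances within $N$ and, for every $x$, the index of $\pi(x)$ in $N$ and the rounded value of $h(x)$. This takes $O((n+\eps^{-2}k^2)b)$ bits, and rounding loses a factor of at most $1+\eps$. This proves item~3.

\subsection{Upper Bound for Distortion $3+\eps$}

\paragraph{Construction.}
Set
\[
 \tau=\eps^7/k,\qquad t=\lceil\tau^{-1}\ln(2k/\eps^2)\rceil .
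\]
Let $\nu$ be the average of $\mu$ and the uniform distribution on $C$. Independently, draw a set $L$ of $\lceil\sqrt t\,\rceil$ \emph{landmarks} from $\nu$, and two sets $Z_1,Z_2$ of $t$ samples each from $\mu$. In this subsection, $N=C\cup Z_1\cup Z_2$. The \emph{bunch} of $x$ is
\[
 B(x)=\{z\in N: d(x,z)<d(x,L)\}.
\]
Let $H$ be the graph on $X$ that joins every $x$ to all points of $L\cup B(x)$, with edge lengths given by $d$. Its shortest-path metric satisfies $d_H\ge d$.

Given $L$, the expected size of $B(x)$ is at most $(2t+k)\cdot2\nu\{z:d(x,z)<d(x,L)\}$. By~\eqref{eq:rank}, the expected number of edges of $H$ is therefore $O(n\sqrt t)$.

\begin{lemma}[Detours]\label{lem:detour}
For all $x,y\in X$,
\[
 d_H(x,y)\le d(x,y)+2d(x,L)\qquad\text{and}\qquad d_H(x,y)\le3d(x,y)+6d(x,N).
\]
\end{lemma}

\begin{proof}
For the first bound, go through the landmark nearest to $x$. Next, $d_H(v,z)\le3d(v,z)$ for all $v\in X$ and $z\in N$: either $z\in B(v)$, or $d(v,L)\le d(v,z)$ and the first bound applies. Taking for $z$ the point of $N$ nearest to $x$ gives $d_H(x,y)\le3d(x,z)+3d(y,z)\le 3d(x,y)+6d(x,N)$.
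\end{proof}

\paragraph{Classifying the pairs.}
Let $\rho_j=(1+\eps)^j$ for $j\in\Z$. An ordered pair $(x,y)$ has \emph{level} $j$ if $\rho_{j-1}<d(x,y)\le\rho_j$. Define
\[
 X_j=\{x: d(x,L)>\rho_j\text{ and }d(x,C)>\eps\rho_j\},\qquad
 \Gamma_j(x)=\{z\in X_j: d(x,z)\le\rho_j\}.
\]
A level-$j$ pair is \emph{easy} if it has an endpoint outside $X_j$. By Lemma~\ref{lem:detour}, an easy pair has $d_H(x,y)\le(3+12\eps)d(x,y)$. A level-$j$ pair $(x,y)$ inside $X_j$ is \emph{rich} if
\begin{equation}\label{eq:rich}
 \mu\bigl\{z\in\Gamma_j(x):\ \mu(\Gamma_j(z)\cap\Gamma_j(y))\ge\tau\bigr\}\ge\tau,
\end{equation}
and \emph{poor} otherwise. This classification depends on $L$ but not on $Z_1,Z_2$.

\begin{lemma}[Rich Pairs]\label{lem:rich}
Let $\Psi$ be the sum of $d(x,y)$ over the rich pairs with $d_H(x,y)>3(1+\eps)d(x,y)$. Then $\E\,\Psi\le\beta\eps\,\OPT$.
\end{lemma}

\begin{proof}
Fix $L$ and a rich pair $(x,y)$ of level $j$. Except with probability $2e^{-\tau t}\le\eps^2/k$, some $z\in Z_1$ lies in the set in~\eqref{eq:rich} and some $z'\in Z_2$ lies in $\Gamma_j(z)\cap\Gamma_j(y)$. Points of $X_j$ are at distance more than $\rho_j$ from $L$, so $z\in B(x)$ and $z'\in B(z)\cap B(y)$. In this case $d_H(x,y)\le3\rho_j\le3(1+\eps)d(x,y)$.

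Since $x,y\in X_j$, inequality~\eqref{eq:min} gives $d(x,y)\le\rho_j\le w(x)w(y)/\eps$. Hence $\E\,\Psi\le(\eps^2/k)\cdot W^2/\eps\le\beta\eps\,\OPT$.
\end{proof}

Poor pairs may be numerous in $X$, but they cannot be dense between two large sets.

\begin{lemma}[Sparsity of Poor Pairs]\label{lem:sparse}
Let $m_j=\tau W/\sqrt{\eps\rho_j}$. For all $U,V\subseteq X_j$, the number $e$ of poor level-$j$ pairs in $U\times V$ satisfies
\[
 e\le\eps^2|U||V|+\eps^{-4}m_j(|U|+|V|).
\]
\end{lemma}

\begin{proof}
Assume that $e>\eps^2|U||V|$, as otherwise we are done. Let $Q$ count the tuples $(x,z',y,z)\in U^2\times V^2$ for which $(x,y)$, $(x,z)$, $(z',y)$ and $(z',z)$ are all poor level-$j$ pairs. Applying Cauchy--Schwarz twice,
\[
 Q\ge \frac{e^4}{|U|^2|V|^2}\ge\eps^4e^2 .
\]
Every point of $X_j$ has measure more than $\sqrt{\eps\rho_j}/W$. So a subset of $X_j$ of measure less than $\tau$ has at most $m_j$ points.

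Now fix a poor pair $(x,y)$. A tuple that extends it has $z\in\Gamma_j(x)$ and $z'\in\Gamma_j(z)\cap\Gamma_j(y)$. At most $m_j$ choices of $z$ lie in the set in~\eqref{eq:rich}, and each allows at most $|U|$ choices of $z'$. Each of the at most $|V|$ other choices of $z$ allows at most $m_j$ choices of $z'$. Thus $Q\le e\,m_j(|U|+|V|)$, and the lemma follows.
\end{proof}

\begin{lemma}[Cost of Poor Pairs]\label{lem:poor}
For every choice of $L$ and every $k$-partition $\calP$, the poor pairs inside parts of $\calP$ have total distance at most $16(1+\beta)\eps\cost(\calP)$.
\end{lemma}

\begin{proof}
For $\eps\le1$ and $R>0$, summing geometric series gives
\[
 \sum_{j:\rho_j\le R}\rho_j\le\frac{2R}\eps,\qquad \sum_{j:\rho_j\le R}\sqrt{\rho_j}\le\frac{4\sqrt R}\eps .
\]
Fix $A\in\calP$, and let $a(x)=\frac1{|A|}\sum_{y\in A}d(x,y)$. Then $d(x,y)\le a(x)+a(y)$ and $|A|\sum_{x\in A}a(x)=\cost(A)$. Put
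\[
 V_j=A\cap X_j,\qquad U_j=\{x\in V_j:a(x)\ge\rho_j/4\}.
\]
A level-$j$ pair has distance more than $\rho_j/2$, so every poor level-$j$ pair in $A$ lies in $U_j\times V_j$ or in $V_j\times U_j$. By Lemma~\ref{lem:sparse}, the poor pairs in $A$ have total distance at most
\[
 2\eps^2|A|\sum_j\rho_j|U_j|+4\eps^{-4}\sum_j\rho_jm_j|V_j| .
\]
If $x\in U_j$ then $\rho_j\le4a(x)$, so the first term is at most $16\eps\cost(A)$. If $x\in V_j$ then $\rho_j\le w(x)^2/\eps$, so the second term is at most
\[
 4\eps^{-4}\cdot\frac{\tau W}{\sqrt\eps}\sum_{x\in A}\frac{4w(x)}{\eps^{3/2}}=\frac{16\eps\,W\,w(A)}{k}.
\]
Sum over $A\in\calP$ and use $W^2/k\le\beta\cost(\calP)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, item 2]
Apply Markov's inequality to the number of edges, to $\Psi$, and to $\Phi(N)$, using Lemmas~\ref{lem:rich} and~\ref{lem:phi}. With probability at least $7/10$, the graph $H$ has $O(n\sqrt t)$ edges and $\Psi,\Phi(N)\le10\beta\eps\,\OPT$. Assume that this happens.

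Every pair that is neither poor nor counted in $\Psi$ has stretch at most $3+12\eps$. For the remaining pairs, Lemma~\ref{lem:detour} gives $d_H(x,y)\le9d(x,y)+6(d(x,N)-d(x,y))_+$. Hence the cost under $d_H$ of every $k$-partition $\calP$ is at most
\[
 (3+12\eps)\cost(\calP)+9\cdot16(1+\beta)\eps\cost(\calP)+9\Psi+6\Phi(N)\le(3+O(\eps))\cost(\calP).
\]

The sketch stores $H$ with rounded lengths. Every point $x$ records its own index in $L\cup N$, if it has one, and the indices and rounded distances of the points of $L\cup B(x)$. Since $|L\cup N|=O(t)$, this takes $O(n\sqrt t\,b)=O(\eps^{-7/2}n\sqrt k\,b^{3/2})$ bits.
\end{proof}

\subsection{Upper Bound for Distortion $1+\eps$}

Here we store all distances to a skeleton and estimate the remaining error by sampling pairs.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, item 1]
Take $N$ from Lemma~\ref{lem:skeleton} with parameter $1$, so that $|N|=O(k)$. For every $x$, store the index of $\pi(x)$ and the rounded distances $\tilde d(x,z)$ to all $z\in N$. This takes $O(nkb)$ bits. The decoder then knows $u(x)=\tilde d(x,\pi(x))^{1/2}$ and $U=u(X)$. Since $h\le u^2\le2h$, Cauchy--Schwarz and Lemma~\ref{lem:skeleton} give, for every $k$-partition $\calP$,
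\begin{equation}\label{eq:u}
 \frac{U^2}k\le\sum_{A\in\calP}u(A)^2\le4\cost(\calP).
\end{equation}

Given two distinct points, name them $x,y$ so that $u(y)\le u(x)$, breaking ties by index, and let $d_0(x,y)=d_0(y,x)=\tilde d(x,\pi(y))$. Then
\[
 |d(x,y)-d_0(x,y)|\le h(y)+\eps\bigl(d(x,y)+h(y)\bigr)\le\eps\,d(x,y)+2u(x)u(y).
\]
So there are numbers $\theta(x,y)\in[-1,1]$ with
\[
 d_0(x,y)+2\theta(x,y)u(x)u(y)\in(1\pm\eps)\,d(x,y).
\]
Set $d_0(x,x)=\theta(x,x)=0$. The decoder can sum $d_0$ over the pairs inside parts. It remains to estimate the corresponding sum $R(\calP)$ of $2\theta(x,y)u(x)u(y)$. We may assume $U>0$, as otherwise $R(\calP)=0$.

Using fresh shared randomness, draw $M$ independent pairs $(x_i,y_i)$, where $(x,y)$ has probability $u(x)u(y)/U^2$. For each $i$ the encoder stores one random sign $\sigma_i$ with mean $\theta(x_i,y_i)$. Let $Y_i=2U^2\sigma_i$ if $x_i$ and $y_i$ lie in a common part of $\calP$, and $Y_i=0$ otherwise. Then $\E Y_i=R(\calP)$, and by~\eqref{eq:u},
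\[
 |Y_i|\le8k\cost(\calP),\qquad \E Y_i^2=4U^2\sum_{A\in\calP}u(A)^2\le64k\cost(\calP)^2 .
\]
By Bernstein's inequality, the average of the $Y_i$ differs from $R(\calP)$ by more than $\eps\cost(\calP)$ with probability at most $2e^{-\eps^2M/(140k)}$. There are at most $k^n$ partitions. So for $M=O(\eps^{-2}nk\log k)$, with probability at least $2/3$, all estimates lie in $(1\pm2\eps)\cost(\calP)$. The decoder divides its estimate by $1-2\eps$.
\end{proof}

\section{Lower Bounds}

A \emph{cycle of length $m\ge2$} in a hypergraph consists of distinct vertices $v_1,\dots,v_m$ and distinct edges $e_1,\dots,e_m$ with $v_j,v_{j+1}\in e_j$, where indices are taken modulo $m$. We first reduce Theorem~\ref{thm:lower} to the existence of dense hypergraphs without short cycles, and then construct them.

\subsection{From Hypergraphs to Sketches}

\begin{lemma}[Encoding]\label{lem:reduction}
Let $g\in\{3,4,5\}$, $r\ge3$ and $D<g(r-1)/(r+2)$. Suppose that an $r$-uniform hypergraph on $V\le k/2560$ vertices has no cycle of length at most $g$, and that its edge set $E$ is a disjoint union of $\ell$ perfect matchings. Then for every $n>k$, every sketch of distortion $D$ for metrics with distances in $\{1,\dots,g\}$ has size at least $n\ell/(16r)-1$.
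\end{lemma}

\begin{proof}
Let $M=\lfloor n/V\rfloor\ge n/(2V)$. The points are the pairs $(v,i)$, where $v$ is a vertex and $i\in[M]$, together with $n-MV$ extra points. A string $\xi\in\{0,1\}^{E\times[M]}$ defines a graph on these points: join $(u,i)$ to $(v,i')$ if $u\ne v$ and some edge $e\ni u,v$ has $\xi(e,i)=\xi(e,i')=1$. The extra points are isolated. Let $d_\xi$ be the minimum of $g$ and the distance in this graph, which is a metric.

We claim that for distinct $u,v\in e$,
\begin{equation}\label{eq:far}
 \xi(e,i)=\xi(e,i')=0\quad\Longrightarrow\quad d_\xi\bigl((u,i),(v,i')\bigr)=g .
\end{equation}
Otherwise there is a path of $m\le g-1\le4$ steps between these points. It projects to a walk $u=v_0,v_1,\dots,v_m=v$ with $v_{j-1}\ne v_j$, along edges $e_1,\dots,e_m$, where $e_1\ne e$ and $e_m\ne e$. If no $e_j$ equals $e$, then the walk contains a path from $u$ to $v$ that $e$ closes to a cycle of length at most $g$. If $e_j=e$, then $1<j<m\le4$, so $j=2$ or $j=m-1$. Accordingly $e_1$ or $e_m$ shares two vertices with $e$, which is a cycle of length $2$. Both cases are impossible, and~\eqref{eq:far} follows.

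The strings have length $J=M\ell V/r\ge n\ell/(2r)$. By Hoeffding's inequality and greedy selection, there is a set of at least $\exp(J/8)$ strings with pairwise Hamming distances at least $J/4$. Take two of them, and name them $\xi,\xi'$ so that at least $J/8$ positions have $\xi=1$ and $\xi'=0$. Let
\[
 I_e=\{i:\xi(e,i)=1,\ \xi'(e,i)=0\}.
\]
On one of the $\ell$ matchings, say $\mathcal M$, the average of $|I_e|$ is at least $M/8$. Hence $S=\sum_{e\in\mathcal M}|I_e|^2$ satisfies
\[
 rS\ge\frac{VM^2}{64}\ge\frac{n^2}{256V}\ge\frac{10n^2}k .
\]

Form a $k$-partition $\calP$ from the sets $e\times I_e$ for $e\in\mathcal M$, and from $k-V/r\ge k/2$ further parts that share the remaining points as evenly as possible. In a further part each point has at most $2n/k$ companions, so these parts cost at most $10n^2/k\le rS$ in total.

Under $d_\xi$, two points of $e\times I_e$ are at distance $1$ if their vertices differ, and at distance at most $2$ otherwise. Under $d_{\xi'}$, they are at distance $g$ if their vertices differ, by~\eqref{eq:far}. Therefore
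\[
 \cost_\xi(\calP)\le\bigl(r(r-1)+2r+r\bigr)S=r(r+2)S,\qquad
 \cost_{\xi'}(\calP)\ge g\,r(r-1)S>D\cdot\cost_\xi(\calP).
\]
So no estimate for $\calP$ is valid for both metrics. By averaging, some fixed random string makes the sketch succeed on at least $2/3$ of the chosen strings. Their encodings are distinct, so the size is at least $J/8-1$.
\end{proof}

\subsection{Dense Hypergraphs without Short Cycles}

\begin{lemma}[Hypergraphs of Arbitrary Uniformity]\label{lem:girth}
Fix $g\in\{3,4,5\}$ and $r\ge3$. For every sufficiently large $V_0$, there is an $r$-uniform hypergraph on at most $V_0$ vertices that has no cycle of length at most $g$ and is a disjoint union of at least $V_0^{1/(g-2)}e^{-O(\sqrt{\log V_0})}$ perfect matchings.
\end{lemma}

We prepare with two lemmas. The first restricts the shape of a short cycle, and the second excludes one shape.

\begin{lemma}[Finitely Many Ratios]\label{lem:ratios}
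Let $a_1,\dots,a_g$ be nonzero integers with sum zero. There is a nonzero polynomial $F_a\in\Z[x]$ with the following property for all large primes $p$. If distinct $t_1,\dots,t_g\in\F_p$ satisfy
\begin{equation}\label{eq:moments}
 \sum_{j}a_jt_j^{\,i}=0\qquad\text{for } i=0,1,\dots,g-2,
\end{equation}
then $(t_3-t_1)/(t_2-t_1)$ is a root of $F_a$ modulo $p$.
\end{lemma}

\begin{proof}
The system~\eqref{eq:moments} is invariant under affine changes of $t$, so we may normalize $t_1=0$ and $t_2=1$. The equations for $i\ge1$ are then $g-2$ equations in the $g-2$ unknowns $t_3,\dots,t_g$. Their Jacobian determinant is
\[
 \pm(g-2)!\prod_{j\ge3}a_j\prod_{3\le j<j'}(t_j-t_{j'}).
\]
The complex solutions with nonzero Jacobian are isolated, so there are finitely many of them, and their coordinates are algebraic. Let $F_a$ be a nonzero integer polynomial that vanishes at the coordinate $t_3$ of each.

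For large $p$, a solution in $\F_p$ with distinct entries has nonzero Jacobian. By Hensel's lemma it lifts to a solution in the $p$-adic integers, again with nonzero Jacobian. The field generated by this lift embeds in $\mathbb C$, so $F_a$ vanishes at its coordinate $t_3$. Reducing modulo $p$ proves the lemma.
\end{proof}

\begin{lemma}[Behrend Sets for a Real Algebraic Ratio]\label{lem:behrend}
Let $G\in\Z[x]$ be irreducible over $\mathbb Q$ and have a real root. For every large prime $p$ and every root $\kappa\in\F_p$ of $G$, there is a set $T_\kappa\subseteq\F_p$ of size at least $p\,e^{-O(\sqrt{\log p})}$ that has no three distinct elements with $t_3-t_1=\kappa(t_2-t_1)$. The constants depend only on $G$.
\end{lemma}

\begin{proof}
Let $G$ have degree $m$ and leading coefficient $a$, and let $\omega$ be $a$ times a real root of $G$. Then $\omega$ is an algebraic integer with minimal polynomial $a^{m-1}G(x/a)$. Hence $\omega\mapsto a\kappa$ defines a ring homomorphism $\varphi$ from $\Z[\omega]\subseteq\R$ onto $\F_p$.

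Define the \emph{height} of $\alpha\in\Z[\omega]$ as its largest absolute coefficient in the basis $1,\omega,\dots,\omega^{m-1}$. Suppose that $\alpha\ne0$ and $\varphi(\alpha)=0$. Then the ideal $\alpha\Z[\omega]$ lies in $\ker\varphi$, so its index is at least $p$. This index is the absolute value of the norm of $\alpha$, which is a form of degree $m$ in the coefficients. So $\alpha$ has height at least $cp^{1/m}$ for a constant $0<c\le1$.

Fix an integer $K\ge1$ such that the height of $a\alpha-\omega\alpha'$ is always at most $K$ times the larger of the heights of $\alpha$ and $\alpha'$. Set
\[
 s=\lceil\sqrt{\log p}\,\rceil,\qquad q=\bigl\lfloor(cp^{1/m})^{1/s}/K\bigr\rfloor,\qquad Q=Kq,
\]
and for $v\in\Z[\omega]^s$ let $\psi(v)=\varphi\bigl(\sum_{j=0}^{s-1}v_jQ^j\bigr)$. We claim that
\begin{equation}\label{eq:digits}
 \text{if $\psi(v)=0$ and all entries of $v$ have height less than $Q$, then $v=0$.}
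\end{equation}
Indeed, $\sum_jv_jQ^j$ has height less than $Q^s\le cp^{1/m}$, so it is zero. The first nonzero entry of $v$, if there were one, would then be divisible by $Q$, contrary to its height.

Consider the $q^{ms}$ vectors $v\in\Z[\omega]^s$ whose entries have all coefficients in $\{0,\dots,q-1\}$. By~\eqref{eq:digits}, $\psi$ is injective on them. Their squared Euclidean lengths $\sum_jv_j^2\in\Z[\omega]$ have height $O(sq^2)$, and so take $O((sq^2)^m)$ values. Let $\Sigma$ be the set of those vectors that have the most common length, and let $T_\kappa=\psi(\Sigma)$. For large $p$ we have $q^{ms}\ge c^mp/(2K)^{ms}$ and $q^{2m}\le p^{2/s}$, so $|T_\kappa|\ge p\,e^{-O(\sqrt{\log p})}$.

Finally, suppose that distinct elements $t_i=\psi(v^{(i)})$ of $T_\kappa$ satisfy $t_3-t_1=\kappa(t_2-t_1)$. The vector
\[
 v=a\bigl(v^{(3)}-v^{(1)}\bigr)-\omega\bigl(v^{(2)}-v^{(1)}\bigr)
\]
has $\psi(v)=0$, and its entries have height less than $Q$. By~\eqref{eq:digits}, $v=0$. Thus three distinct points of a sphere in $\R^s$ are collinear, which is impossible.
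\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:girth}]
\emph{Choosing the prime.} Let $F$ be the product of the polynomials $F_a$ over all vectors $a$ as in Lemma~\ref{lem:ratios} with $|a_j|\le2^r$. Complex conjugation is an element of the Galois group of the splitting field of $F$ in $\mathbb C$. By Chebotarev's density theorem (see~\cite{SL96}), the primes whose Frobenius class contains this element have positive natural density. So for large $V_0$ there is such a prime $p$ in $[y/2,y]$, where $y=(V_0/r)^{1/(g-2)}$.

For large $p$, the number of roots in $\F_p$ of an irreducible factor of $F$ equals the number of its roots fixed by a Frobenius element. For our $p$, this is its number of real roots. Hence Lemma~\ref{lem:behrend} applies to every root $\kappa\in\F_p$ of $F$.

\emph{Choosing the parameters.} There are at most $\deg F=O(1)$ such roots, and the property of each $T_\kappa$ is invariant under translation. Intersect independent uniformly random translates of these sets, taking all of $\F_p$ if there is no root. The expected density of the intersection is the product of the densities. So there is a set $T\subseteq\F_p$ with $|T|\ge p\,e^{-O(\sqrt{\log p})}$ that lies in a translate of every $T_\kappa$. By Lemma~\ref{lem:ratios}, no $g$ distinct elements of $T$ solve~\eqref{eq:moments} for any of our vectors $a$.

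\emph{The hypergraph.} Let $\gamma(t)=(t,t^2,\dots,t^{g-2})$. The vertex set is $[r]\times\F_p^{g-2}$, which has size at most $V_0$. The edges are
\[
 e(u,t)=\bigl\{(i,\ u+2^i\gamma(t)):\ i\in[r]\bigr\},\qquad u\in\F_p^{g-2},\ t\in T .
\]
The vertices with $i=1,2$ determine $u$ and $t$, so these edges are distinct. For each fixed $t$ they form a perfect matching. This gives $|T|$ disjoint perfect matchings, as required.

\emph{Excluding cycles.} Suppose that $v_1,\dots,v_m$ and $e_1,\dots,e_m$ form a cycle with $2\le m\le g$. Let $i_j$ be the first coordinate of $v_j$, and let $t_j$ be the parameter $t$ of $e_j$. Distinct vertices of an edge have distinct first coordinates, so $i_j\ne i_{j+1}$. Distinct edges that meet lie in distinct matchings, so $t_j\ne t_{j+1}$. The integers $a_j=2^{i_{j+1}}-2^{i_j}$ are therefore nonzero, and they sum to zero. Summing the differences of the second coordinates around the cycle gives $\sum_ja_j\gamma(t_j)=0$. So the $g-1$ equations~\eqref{eq:moments} hold, with $m$ terms.

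By the choice of $T$, the $t_j$ take at most $g-1$ distinct values. The corresponding Vandermonde matrix has independent columns. Hence, for each value, the coefficients $a_j$ of the indices with that value sum to zero modulo $p$, and so also in $\Z$ when $p$ is large. In particular, every value occurs at least twice. No value occurs three times, because consecutive values differ and $m\le5$. The only possibility is $m=4$ with $t_1=t_3$, $t_2=t_4$ and $a_1+a_3=0$. The last equation says that $2^{i_2}+2^{i_4}=2^{i_1}+2^{i_3}$. This forces $i_2\in\{i_1,i_3\}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $r\ge3$ with $g(r-1)/(r+2)>D$. Apply Lemma~\ref{lem:girth} with $V_0=k/2560$, and then Lemma~\ref{lem:reduction}.
\end{proof}

\section{Embeddings for Min-Sum $k$-Clustering}

The metric $d_N$ consists of the skeleton with every other point attached to it as a leaf. We obtain the remaining upper bounds by embedding this metric.

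\subsection{Maps with Small Images}

\begin{proof}[Proof of Theorem~\ref{thm:image}]
\emph{Upper bound.} Take the skeleton of Lemma~\ref{lem:skeleton}, and set
\[
 \delta=\frac{\eps}{\beta k},\qquad h_0=\frac{\delta W^2}{n^2}\le\frac{\eps\,\OPT}{n^2}.
\]
Let $\tilde h(x)$ be the smallest number $h_0(1+\eps)^j$, with $j\ge0$ an integer, that is at least $h(x)$. Then $\tilde h\le(1+\eps)h+h_0$. Since $h\le W^2$, the function $\tilde h$ takes $O(\eps^{-1}\log(n/\eps))$ values.

Group the points according to $(\pi(x),\tilde h(x))$, and split each group into \emph{cells} as follows. Every point of $\mu$-measure more than $\delta/2$ is a cell by itself. The other points are packed greedily into cells of measure at most $\delta$, of which at most one per group has measure at most $\delta/2$. The number of cells is at most the number of groups plus $2/\delta$, which is $O(\eps^{-2}k\log(n/\eps))$.

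Let $f$ map each point to its cell. If $x$ and $y$ lie in distinct cells, define the distance between these cells as $\tilde h(x)+d(\pi(x),\pi(y))+\tilde h(y)$. This is a metric on the cells, and by~\eqref{eq:five},
\[
 \cost(f(\calP))\le(1+\eps)\cost_N(\calP)+2h_0n^2\le(5+O(\eps))\cost(\calP).
\]
Pairs in distinct cells are not contracted. If $x\ne y$ share a cell, then by~\eqref{eq:min},
\[
 d(x,y)\le2\tilde h(x)\le4\min\{h(x),h(y)\}+2h_0\le4W^2\mu(x)\mu(y)+2h_0 .
\]
These pairs have total distance at most $4W^2\delta+2h_0n^2\le6\eps\,\OPT$. Hence $\cost(f(\calP))\ge(1-6\eps)\cost(\calP)$.

\emph{Lower bound.} Fix $D'\in(D,5)$. By Theorem~\ref{thm:lower} there is an integer $\Lambda=k^{1/3-o(1)}$ such that, for every $n>k$, sketches of distortion $D'$ need at least $n\Lambda$ bits. Let $n=2^\Lambda$. Suppose that every $n$-point metric with distances in $\{1,\dots,5\}$ has a map of $k$-partition distortion at most $D$ with at most $n^{1/3}$ values.

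The partition with one part shows that, after scaling, all distances in the image are at most $25n^2$. Round them up to multiples of $n^{-3}$. This adds at most $1/n$ to every cost. Since $\OPT\ge1$, the distortion remains below $D'$ for large $k$. The map and the rounded distances thus form a sketch of distortion $D'$ and size $n\lceil\Lambda/3\rceil+O(n^{2/3}\Lambda)<n\Lambda$, a contradiction.
\end{proof}

\subsection{Euclidean Space and Trees}

\begin{proof}[Proof of Theorem~\ref{thm:hosts}]
Take the skeleton of Lemma~\ref{lem:skeleton} with parameter $1$. Then $|N|=O(k)$, and $\cost_N\le9\cost$ by~\eqref{eq:five}.

\emph{Trees.} Take a minimum spanning tree of $N$, and attach every $x\notin N$ to $\pi(x)$ by an edge of length $h(x)$. Every edge on the tree path between $z,z'\in N$ has length at most $d(z,z')$. So the tree metric lies between $d$ and $|N|\,d_N$, and its $k$-partition distortion is $O(k)$.

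\emph{Euclidean space.} By Bourgain's theorem~\cite{Bou85} and the Johnson--Lindenstrauss lemma~\cite{JL84}, there is a map $f_0$ from $N$ to $\R^{O(\log k)}$ that contracts no distance and expands each by a factor $O(\log k)$. Let $m=\lceil8\ln(4\beta k)\rceil$, draw independent uniform vectors $\sigma_x\in\{\pm1/\sqrt m\}^m$, and define
\[
 f(x)=\bigl(f_0(\pi(x)),\ h(x)\sigma_x\bigr).
\]
Then $\norm{f(x)-f(y)}\le O(\log k)\,d_N(x,y)$, so $\cost(f(\calP))\le O(\log k)\cost(\calP)$.

For the other direction, call a pair $x\ne y$ \emph{bad} if $\langle\sigma_x,\sigma_y\rangle>1/2$. This has probability at most $e^{-m/8}\le1/(4\beta k)$. The length of $h(x)\sigma_x-h(y)\sigma_y$ is at least $(h(x)+h(y))/2$ if the pair is not bad. It is always at least $|h(x)-h(y)|\ge h(x)+h(y)-2w(x)w(y)$. Hence
\[
 d(x,y)\le d_N(x,y)\le3\norm{f(x)-f(y)}+2w(x)w(y)\cdot\mathbf 1[(x,y)\text{ is bad}].
\]
Summed over all pairs, the last term has expectation at most $\OPT/2$. Fix vectors $\sigma_x$ for which this sum is at most $\OPT/2$. Then $\cost(\calP)\le6\cost(f(\calP))$ for every $k$-partition $\calP$.

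\emph{Tightness.} If $n=k+1$, then every pair $\{x,y\}$ is the only non-singleton part of some $k$-partition. So the $k$-partition distortion of a map is at least its bi-Lipschitz distortion. The latter is $\Omega(\log k)$ for embedding a bounded-degree expander into Euclidean space~\cite{LLR95}, and $\Omega(k)$ for embedding a cycle into a tree~\cite{RR98}.
\end{proof}

\section{AI Disclosure}
An AI system developed the results and wrote this paper. The proofs have not been independently refereed.

\end{document}
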